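\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{The minimax regret of subscription bandits\\ with increasing fidelity rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{subscription} model of bandits with fidelity rewards, the $n$-th consecutive play of an arm earns a bonus $f(n)$ on top of an adversarial base reward. We determine the minimax regret, up to logarithmic factors, for every nondecreasing $f$, every number of arms $K\ge2$ and every horizon $T\ge K$. Let $\delta(n)$ be the average bonus per round that is lost when a subscription lasts $n$ rounds instead of $T$. The minimax regret is of order
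\[
\sqrt{KT}+(K\delta(1))^{1/3}T^{2/3}+\max_{n\le T}\min\left\{T\delta(n),\ (n\delta(n)^2)^{1/3}T^{2/3}\right\}.
\]
For a unit bonus that starts after $m\le T/2$ plays this is $(K+m)^{1/3}T^{2/3}$, whereas the known upper bound is $(Km)^{1/3}T^{2/3}$. Polynomially saturating bonuses produce every exponent in $[2/3,1)$. The lower bound uses arms whose rewards coincide except during rare bursts. The matching policy explores on a random Cantor set of rounds and gives extra weight to recent observations. We also show that these rates can be attained without knowing $T$, but not without knowing $f$.
\end{abstract}

\section{Introduction}

A shop orders its stock every day from one of several suppliers, whose quality changes unpredictably. Each supplier gives a discount that grows with the number of consecutive orders and is cancelled as soon as the shop buys elsewhere. The owner would like to keep track of the competing suppliers, but a single trial order wipes out the accumulated discount. On the other hand, once the discount is gone, further trials are cheap. The price of exploration thus depends on how the trials are arranged in time, and not only on how many there are.

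This is the \emph{subscription} model of \citet{LPS}, with an increasing fidelity function $f$. They proved two results for adversarial base rewards.\footnote{Section and theorem numbers refer to the arXiv version of their paper.} First, the regret is at least $T(f(7T/8)-f(T/8))/40$ (their Theorem~7). Second, if $f$ jumps from $0$ to $1$ after $m$ plays, then running \textsc{exp3} in batches gives regret $\wt O((Km)^{1/3}T^{2/3})$ (their Theorem~8). They left open whether the rates in their paper are tight, and whether the player needs to know $f$ and $T$.

Our aim is to find out how far these two bounds can be improved. We answer this for each nondecreasing $f$ separately, by a lower bound and a policy whose regret matches it up to logarithmic factors (Theorem~\ref{thm:main}). Table~\ref{tab:summary} shows two special cases. For the step function, $K$ and $m$ add rather than multiply. When $K=m=\sqrt T$ the batching bound is trivial, while the minimax regret is about $T^{5/6}$. Batching is also wasteful with two arms. For $f(n)=1-n^{-1/3}$, earlier results place the regret between $T^{2/3}$ and $T^{4/5}$, and we show that it is about $T^{3/4}$.

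\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Fidelity function & Earlier lower bound & Earlier upper bound & Minimax regret\\
\midrule
$m$-step, $m=o(T)$ & $K^{1/3}T^{2/3}$ & $(Km)^{1/3}T^{2/3}$ & $(K+m)^{1/3}T^{2/3}$\\
$1-n^{-\alpha}$, $K$ fixed & $T^{\max\{2/3,\,1-\alpha\}}$ & $T^{(1+\alpha)/(1+2\alpha)}$ & $T^{\max\{2/3,\,1/(1+\alpha)\}}$\\
\bottomrule
\end{tabular}
\caption{Two special cases, up to logarithmic factors, with $0<\alpha<1$. The earlier bounds are those that follow from \citet{LPS}, from \citet{DDKP} and from batching.}
\label{tab:summary}
\end{table}

The new term in the regret has the following informal explanation. Comparing the arms once on the time scale $n$ costs about $n\delta(n)$ in lost fidelity reward. If this were an ordinary switching cost, the regret would be $(n\delta(n))^{1/3}T^{2/3}$. To make it behave like one, the adversary has to keep the noise in the difference between arms constant for $n$ rounds, since otherwise one interruption buys many independent comparisons. But noise that persists is a trend, and the player can follow it at a profit. The adversary can therefore afford such noise only during a fraction $\delta(n)$ of the time, which replaces $n\delta(n)$ by $n\delta(n)^2$. Our lower bound constructs this adversary. Our policy shows that no adversary does much better, by following trends on all time scales at once.

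\subsection{Related work}

The step function with $m=1$ gives the bandit problem with switching costs. There, batching \citep{ADT} has regret $\wt O(K^{1/3}T^{2/3})$, and \citet{DDKP} proved a matching lower bound using a multiscale random walk. \citet{Gan} found the exact order, $K^{1/3}T^{2/3}/\log^{2/3}(2+T/K)$. \citet{KLM} let the cost of a switch depend on the two arms involved. In our problem it depends on the lengths of the runs instead.

Our lower bound uses the walk of \citet{DDKP} and their method of charging information to switches. Arm-dependent noise was added to this walk by \citet{SLJ} and \citet{CZJ} in order to handle extra observations. Our noise must also be unprofitable to follow, and must reveal nothing to a player who stays on one arm. The coupling in Section~\ref{sec:construction} is designed to meet these two requirements.

The idea that the gain from reacting to losses inside a block can pay for the variance of the block's loss estimate appears in \citet{CCCEFK}, for feedback graphs with switching costs, and in \citet{Gan}. Our policy follows the same principle. The recursive construction, which fits the exploration set to an arbitrary fidelity function, is different from theirs. Estimating losses from a random subset of rounds goes back to label efficient prediction \citep{CLS}.

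Rewards that depend on recent repetitions of an arm have also been studied by \citet{AT} and \citet{LCCG}. Those models are stochastic.

\section{Problem setup}

Let $2\le K\le T$. An oblivious adversary fixes base rewards $X_{t,j}\in[0,1]$ for $t\in[T]$ and $j\in[K]$. In round $t$ the player picks an arm $J_t$, possibly at random, and observes $X_{t,J_t}$. If this is the $n$-th consecutive play of that arm, the player earns $X_{t,J_t}+f(n)$. Here $f:[T]\to[0,1]$ is known and nondecreasing. (We count the current play, so our argument of $f$ is one larger than that of \citet{LPS}.) A \emph{run} is a maximal interval of rounds in which the same arm is played. We write $F(n)=\sum_{r\le n}f(r)$, and $\log$ is the natural logarithm.

\subsection{Regret}

For nondecreasing $f$, the weak and strong regrets of \citet[Section~6]{LPS} both equal the regret with respect to the best single-arm strategy. Define the \emph{shortfall} and the \emph{cost} of a run of length $n$ by
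\[
\delta(n)=\frac{F(T)}{T}-\frac{F(n)}{n}\qquad\text{and}\qquad G(n)=n\delta(n),
\]
and let $\Gamma$ be the total cost of the player's runs. A single-arm strategy collects fidelity reward $F(T)$, and the player collects $F(T)-\Gamma$. The regret of a policy $\pi$ is therefore
\begin{equation}\label{eq:regret}
\Reg_T(\pi)=\max_{j\in[K]}\sum_{t=1}^T X_{t,j}-\E\sum_{t=1}^T X_{t,J_t}+\E\,\Gamma .
\end{equation}
The minimax regret is $\Reg_T^*=\inf_\pi\sup_X\Reg_T(\pi)$.

\subsection{Fidelity reward functions}

The difficulty of a fidelity function is measured by
\[
V=\max_{n\in[T]}\min\left\{T\delta(n),\,\bigl(n\delta(n)^2T^2\bigr)^{1/3}\right\},
\qquad
\Psi=\max\left\{\sqrt{KT},\,\bigl(K\delta(1)T^2\bigr)^{1/3},\,V\right\}.
\]

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that, for all $2\le K\le T$ and every nondecreasing $f:[T]\to[0,1]$,
\[
\frac{c\,\Psi}{\log^{2/3}T}\ \le\ \Reg_T^*\ \le\ 50\,\Psi\,\lceil\log_2T\rceil\log K .
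\]
\end{theorem}

The two inequalities are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. The factor $\log^{2/3}T$ cannot be reduced in general, by the result of \citet{Gan} for switching costs. We use three elementary facts.

\begin{lemma}\label{lem:basic}
(a) The function $\delta$ is nonincreasing with values in $[0,1]$, and $G$ is subadditive.
(b) $G(n)\le V$ for all $n\in[T]$.
(c) If $n\le n'\le T/2$, then $G(n')\ge G(n)/2$.
\end{lemma}

\begin{proof}
The averages $F(n)/n$ are nondecreasing and lie in $[0,1]$. Hence $\delta$ is as claimed, and $(n+n')\delta(n+n')\le n\delta(n)+n'\delta(n')$. For (b), note that $G(n)\le T\delta(n)$ and $G(n)^3\le n\delta(n)^2T^2$. For (c), $G$ is concave with $G(T)=0$, so $G(n')\ge G(n)(T-n')/(T-n)$.
\end{proof}

\section{Subscription model: the lower bound}\label{sec:lower}

We prove one bound for each time scale $n$. Let
\[
a_1=\left(\frac{K\delta(1)}{T}\right)^{1/3}\qquad\text{and}\qquad
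a_n=\min\left\{\delta(n),\left(\frac{n\delta(n)^2}{T}\right)^{1/3}\right\}\quad\text{for }n\ge2 .
\]

\begin{theorem}\label{thm:lower}
For every integer $1\le n\le T/6$,
\[
\Reg_T^*\ \ge\ \frac{2^{-13}\,Ta_n}{(2+\log_2(T/n))^{2/3}} .
\]
\end{theorem}

This implies the lower bound in Theorem~\ref{thm:main}. Since $\Gamma\ge0$, the standard bandit lower bound \citep[Theorem~5.1]{ACFS} gives $\Reg_T^*\ge\sqrt{KT}/20$, which also settles the case $T<6$. The second term of $\Psi$ is $Ta_1$, and it is at least the term $n=1$ of $V$. Finally, as $\delta$ is nonincreasing, each term of $V$ with $n>T/6$ is at most $12^{1/3}$ times the term with index $\lfloor T/6\rfloor$.

\subsection{The base rewards}\label{sec:construction}

Fix $n$, and assume $\delta(n)>0$, as otherwise there is nothing to prove. Let $N=\lfloor T/n\rfloor-2$, so that $Nn\ge T/2$. For $b\in[N]$, \emph{block} $b$ consists of the rounds $bn+1,\dots,(b+1)n$. At least $n$ rounds precede the first block and at least $n$ follow the last one. In these rounds all base rewards are zero. Set
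\[
d=\lfloor\log_2N\rfloor+1,\quad s=\frac{1}{16\sqrt{d+1}},\quad
\epsilon=\frac{a_n}{32\,d^{1/6}},\quad \Delta=s\epsilon,\quad
\theta=\begin{cases}1/8&\text{if }n=1,\\ \delta(n)/8&\text{if }n\ge2.\end{cases}
\]
In both cases $\epsilon\le\theta/4$. Let $\nu(y)=e^{-|y|/s}/(2s)$ be the Laplace density, whose variance is $2s^2$. For all $y$,
\begin{equation}\label{eq:ratio}
\left|\frac{\nu(y\pm\Delta)}{\nu(y)}-1\right|\le e^\epsilon-1\le2\epsilon\le\frac\theta2 .
\end{equation}
Consequently
\[
\wt\nu(y)=\nu(y)+\frac{\nu(y-\Delta)-\nu(y)}{\theta}
\]
is a probability density, and $|\wt\nu/\nu-1|\le2\epsilon/\theta\le1/2$.

We define distributions $\PP_0,\PP_1,\dots,\PP_K$ of the base rewards. Under $\PP_i$ with $i\ge1$, arm $i$ is better than the others. The rewards have two independent components.

The first is the multiscale random walk of \citet{DDKP}. Let $b^-$ be $b$ minus the largest power of two dividing $b$. Put $W_0=0$ and $W_b=W_{b^-}+\xi_b$, where the $\xi_b$ are independent with density $\nu$. Each $W_b$ is a sum of at most $d$ increments. The intervals $[b^-,b)$, $b\in[N]$, have $d$ possible lengths, and those of equal length are disjoint. So each integer lies in at most $d$ of them.

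The second component is drawn independently for each block. Let $B_b$ be a Bernoulli variable with mean $\theta$, and call the block a \emph{burst} if $B_b=1$.
\begin{itemize}
\item If $B_b=0$, then $Z_{b,1}=\dots=Z_{b,K}$ is a single draw from $\nu$.
\item If $B_b=1$, then $Z_{b,1},\dots,Z_{b,K}$ are independent. Under $\PP_i$, the density of $Z_{b,j}$ is $\wt\nu$ if $j=i$ and $\nu$ otherwise.
\end{itemize}
In every round of block $b$, arm $j$ has base reward
\[
x_{b,j}=\clip\left(\tfrac12+W_b+Z_{b,j}\right),
\]
where $\clip$ is the projection onto $[0,1]$. Since $(1-\theta)\nu+\theta\wt\nu=\nu(\cdot-\Delta)$,
\begin{equation}\label{eq:marginal}
\text{under }\PP_i,\qquad Z_{b,j}-\Delta\one_{\{j=i\}}\ \text{ has density }\nu\ \text{ for every }j .
\end{equation}
Thus, viewed on its own, the better arm looks like any other arm shifted by $\Delta$, and the walk hides this shift. Yet outside the bursts all arms pay exactly the same.

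\subsection{The cost and the value of switching}

Fix a policy. Let $I_b$ be the first arm it plays in block $b$, and call the block \emph{split} if more than one arm is played in it. Let $S$ be the number of split blocks, and let $M$ be the number of blocks containing a round $t$ with $J_t\ne J_{t+1}$. Then $S\le M$, and $S=0$ if $n=1$.

\begin{lemma}\label{lem:cost}
$\Gamma\ge MG(n)/4$.
\end{lemma}

\begin{proof}
Among the $M$ blocks, $r\ge M/2$ have indices of the same parity. In each of these choose a round $t$ with $J_t\ne J_{t+1}$, and cut $[T]$ after it. This gives $r+1$ intervals. Each is a union of runs and has length at least $n$, and at most one is longer than $T/2$. Parts (a) and (c) of Lemma~\ref{lem:basic} give $\Gamma\ge rG(n)/2$.
\end{proof}

The next lemma bounds what switching can earn, both in base reward and in information.

\begin{lemma}\label{lem:info}
Under each of $\PP_0,\dots,\PP_K$, the expected number of split bursts is at most $3\theta/2$ times the expected value of $S$. Moreover, if $Q_i$ is the law of $(J_1,\dots,J_T)$ under $\PP_i$, then
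\[
\frac1K\sum_{i=1}^K\KL(Q_0\|Q_i)\le\frac{4d\epsilon^2(1+2\,\E_0M)}{K}+\frac{16\epsilon^2\,\E_0S}{\theta}.
\]
\end{lemma}

\begin{proof}
Under $\PP_i$, put $\Delta_b=\Delta\one_{\{I_b=i\}}$, $A_b=W_b+\Delta_b$ and $U_{b,j}=Z_{b,j}-\Delta_b$, with $A_0=\Delta_0=0$. Form a transcript that starts with the internal randomness of the policy and then lists, for $b=1,\dots,N$:
\begin{enumerate}
\item $A_b$;
\item $U_{b,I_b}$;
\item only if the block is split, $B_b$ followed by $(U_{b,j})_{j\ne I_b}$.
\end{enumerate}
We have $x_{b,j}=\clip(1/2+A_b+U_{b,j})$, and until its first switch within block $b$ the policy sees only $x_{b,I_b}$. Hence whether the block is split is determined before item~3. Also, the actions are a function of the transcript, and this function does not depend on $i$. It therefore suffices to bound the divergences between the laws of the transcript.

We apply the chain rule, conditioning each item on everything listed before it. We use throughout that $\KL(p\|q)\le\int(p-q)^2/q$. By \eqref{eq:ratio}, this gives
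\[
\KL(\nu\|\nu(\cdot\pm\Delta))\le4\epsilon^2\qquad\text{and}\qquad\KL(\nu\|\wt\nu)\le8\epsilon^2/\theta^2 .
\]

\emph{Item 1.} We have $A_b=A_{b^-}+\Delta_b-\Delta_{b^-}+\xi_b$, where $\xi_b$ is independent of the earlier transcript. Summed over $i\in[K]$, the conditional divergence is at most $4\epsilon^2$ if $b^-=0$, and at most $8\epsilon^2\one_{\{I_b\ne I_{b^-}\}}$ otherwise. There are $d$ indices with $b^-=0$. If $b^-\ge1$ and $I_b\ne I_{b^-}$, then $[b^-,b)$ contains one of the blocks counted by $M$, so this happens for at most $dM$ indices. The total contribution is at most $4d\epsilon^2(1+2\E_0M)$.

\emph{Item 2.} The pair $(B_b,Z_b)$ is independent of the earlier transcript. By \eqref{eq:marginal}, the conditional density of $U_{b,I_b}$ is $\nu$ for every $i$, including $i=0$. This item contributes nothing.

\emph{Item 3.} Given $U_{b,I_b}=u$, the probability of a burst is $\theta$ if $i\ne I_b$. If $i=I_b$, it is
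\[
\theta'=1-(1-\theta)\frac{\nu(u+\Delta)}{\nu(u)},\qquad\text{where}\quad|\theta'-\theta|\le2\epsilon\le\theta/2 .
\]
It is thus always at most $3\theta/2$, which proves the first claim. The divergence due to $B_b$ is zero unless $i=I_b$, in which case it is at most $(\theta-\theta')^2/(\theta'(1-\theta'))\le16\epsilon^2/\theta$.

If $B_b=0$, the remaining coordinates all equal $u$, whatever $i$ is. If $B_b=1$, they are independent, and under $\PP_0$ they have density $\nu$. For $i=I_b$ all $K-1$ of them have density $\nu(\cdot+\Delta)$. For each other $i\in[K]$, only coordinate $i$ changes, and its density is $\wt\nu$. Summed over $i\in[K]$, a split block therefore contributes at most
\[
\frac{16\epsilon^2}{\theta}+\theta(K-1)\left(4\epsilon^2+\frac{8\epsilon^2}{\theta^2}\right)\le\frac{16K\epsilon^2}{\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R$ be the worst-case regret of the policy. Its base reward in block $b$ equals $nx_{b,I_b}$ unless the block is a split burst, in which case it is larger by at most $n$. By Lemma~\ref{lem:info}, the expected total of these gains is at most
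\[
\tfrac32n\theta\,\E_iS\le\tfrac3{16}G(n)\,\E_iM .
\]
(For $n=1$ the left side is zero.) Combining this with \eqref{eq:regret} and Lemma~\ref{lem:cost}, we get, for all $0\le i\le K$ and $j\in[K]$,
\begin{equation}\label{eq:net}
R\ge n\sum_{b=1}^N\E_i\bigl[x_{b,j}-x_{b,I_b}\bigr]+\frac{G(n)}{16}\,\E_iM .
\end{equation}

The vector $Z_b$ is independent of $(I_b,W_b)$. For $i=0$ the sum in \eqref{eq:net} therefore vanishes, and $\E_0M\le16R/G(n)$. For $i\ge1$, let $\xi$ be an independent draw from $\nu$. By \eqref{eq:marginal},
\begin{align}
\E_i\bigl[x_{b,i}-x_{b,I_b}\bigr]
&=\E_i\Bigl[\one_{\{I_b\ne i\}}\bigl(\clip(\tfrac12+W_b+\xi+\Delta)-\clip(\tfrac12+W_b+\xi)\bigr)\Bigr]\notag\\
&\ge\Delta\bigl(\PP_i(I_b\ne i)-\PP_i(|W_b+\xi|>1/4)\bigr)
\ \ge\ \Delta\bigl(\PP_i(I_b\ne i)-1/8\bigr).\label{eq:gap}
\end{align}
Here we used $\Delta\le1/4$ and then Chebyshev's inequality, since $W_b+\xi$ has variance at most $2s^2(d+1)=1/128$.

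Suppose that $R<T\Delta/16$. Then $\E_0M\le Ts\epsilon/G(n)$. Since $8sd\le\sqrt d$ and $16s\le1$, Lemma~\ref{lem:info} gives
\[
\frac1K\sum_{i=1}^K\KL(Q_0\|Q_i)\le\frac{4d\epsilon^2}{K}+\frac{T\epsilon^3}{G(n)}\left(\frac{\sqrt d}{K}+\frac{8}{\delta(n)}\one_{\{n\ge2\}}\right).
\]
As $d\le N\le T/n$, we have $a_n^3\le Kn/T\le K/d$, so the first term is at most $2^{-8}$. The factor $T\epsilon^3/G(n)$ is at most $2^{-15}K/\sqrt d$ if $n=1$, and at most $2^{-15}\delta(n)/\sqrt d$ if $n\ge2$. So the second term is at most $9\cdot2^{-15}$, and the average divergence is below $1/8$.

By the inequalities of Pinsker and Jensen, for every $b$,
\[
\frac1K\sum_{i=1}^K\PP_i(I_b=i)\le\frac1K+\frac14\le\frac34 .
\]
Averaging \eqref{eq:net} over $i=j\in[K]$ and using \eqref{eq:gap}, we obtain $R\ge Nn\Delta/8\ge T\Delta/16$, a contradiction. Hence $R\ge T\Delta/16\ge2^{-13}Ta_n/(d+1)^{2/3}$.
\end{proof}

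\section{Subscription model: the upper bound}\label{sec:upper}

In this section each arm may have its own nondecreasing fidelity function $f_j$, with cumulative reward $F_j$. We define $G$, $\Gamma$, $V$ and $\Psi$ from
\[
\delta(n)=\max_{j\in[K]}\bigl(F_j(T)/T-F_j(n)/n\bigr).
\]
Parts (a) and (b) of Lemma~\ref{lem:basic} remain true, and we do not use part (c). In terms of the losses $\ell_{t,j}=1-(X_{t,j}+F_j(T)/T)/2\in[0,1]$, the argument for \eqref{eq:regret} gives
\begin{equation}\label{eq:losses}
\Reg_T(\pi)\le2\left(\E\sum_{t=1}^T\ell_{t,J_t}-\min_j\sum_{t=1}^T\ell_{t,j}\right)+\E\,\Gamma .
\end{equation}
Let $L=\lceil\log_2T\rceil$, and set $\ell_t=0$ for $T<t\le2^L$.

\subsection{The policy}

The policy works recursively on the dyadic subintervals of $[2^L]$. An interval has \emph{level} $k$ if its length is $2^k$. We explore inside a fraction $1/u_k$ of the intervals of level $k$, chosen so that each level costs $O(\Psi)$ in fidelity reward. Let $g(n)=\max_{r\le\min\{n,T\}}G(r)$. For $0\le k\le L$, let $u_k$ be the smallest element of $\{1,2,4,\dots\}$ such that
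\begin{equation}\label{eq:u}
u_k\ge\frac{T\,g(2^k)}{2^k\,\Psi}.
\end{equation}

\begin{lemma}\label{lem:param}
(a) $u_L=1$, and $u_{k-1}\in\{u_k,2u_k\}$ for $k\in[L]$.
(b) If $u_k>1$, then $2^ku_k^2\le4\Psi$.
(c) $Ku_0^2\le4\Psi$ and $KTu_0\le2\Psi^2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic} gives $g\le\Psi$ and $g(n)\le g(2n)\le2g(n)$, which imply (a).

For (b), choose $r\le2^k$ with $G(r)=g(2^k)$. Since $u_k>1$, we have $T\delta(r)\ge Tg(2^k)/2^k>\Psi\ge V$. The definition of $V$ then forces $T^2G(r)^2/r\le\Psi^3$. As $u_k$ is less than twice the right side of \eqref{eq:u}, we get $2^ku_k^2\le4T^2G(r)^2/(2^k\Psi^2)\le4\Psi$.

If $u_0=1$, then (c) follows from $\Psi\ge\sqrt{KT}\ge K$. Otherwise it follows from $u_0\le2T\delta(1)/\Psi$, $\delta(1)\le1$ and $K\delta(1)T^2\le\Psi^3$.
\end{proof}

Call a level $k\in[L]$ \emph{full} if $u_{k-1}=u_k$ and \emph{thin} if $u_{k-1}=2u_k$. Put $w_k=u_0/u_k$, and define the learning rates
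\[
\eta_0=\frac{u_0^2}{8L\Psi},\qquad
\eta_k=\begin{cases}\eta_{k-1}&\text{if $k$ is full},\\[2pt]
\tfrac14\eta_{k-1}\exp(-2^{k-1}\eta_{k-1})&\text{if $k$ is thin}.\end{cases}
\]
They satisfy
\begin{equation}\label{eq:eta}
\eta_kw_k^2\le\eta_0,\qquad \sum_{k:\,u_k>1}2^k\eta_k\le\frac12,\qquad K\eta_0\le\frac12,\qquad \eta_L\ge\frac{e^{-1/2}}{8L\Psi}.
\end{equation}
The first inequality holds by induction, and says that $\eta_k\le u_k^2/(8L\Psi)$. The next two then follow from Lemma~\ref{lem:param}. The last follows from the second, because $u_{k-1}>1$ for each thin level $k$.

The policy calls the procedure of Figure~\ref{fig:alg} on the interval $[2^L]$ with the uniform distribution, and stops after round $T$.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.9\textwidth}{
\textsc{Play}$(v,p)$

\textbf{Input:} a dyadic interval $v$ of level $k$ and a positive probability vector $p$ on $[K]$.

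\textbf{Output:} an estimate $\wh\ell_v$ of $\ell_v=\sum_{t\in v}\ell_t$.
\begin{enumerate}
\item If $k=0$ and $v=\{t\}$, draw $J_t$ from $q_{t,j}=(1-K\eta_0)p_j+\eta_0$. Return the vector $\wh\ell_{t,j}=\ell_{t,j}\one_{\{J_t=j\}}/q_{t,j}$.
\item If $k$ is full, let $v'$ and $v''$ be the first and second halves of $v$. Call \textsc{Play}$(v',p)$. Then call \textsc{Play}$(v'',p')$, where $p'_j\propto p_j\exp(-\eta_k\wh\ell_{v',j})$. Return $\wh\ell_{v'}+\wh\ell_{v''}$.
\item If $k$ is thin, choose one half $v^*$ of $v$ by a fair coin. On $v^*$, call \textsc{Play}$(v^*,p)$. On the other, \emph{idle}, half, play a single arm drawn from $p$. Return $2\wh\ell_{v^*}$.
\end{enumerate}}}
\caption{Exponential weights on a random Cantor set.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:upper}
For all nondecreasing $f_1,\dots,f_K:[T]\to[0,1]$ and all base rewards, this policy satisfies $\Reg_T(\pi)\le50L\Psi\log K$.
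\end{theorem}

Let $\cE$ be the set of rounds in which step~1 is executed. It depends only on the coins, which may be tossed in advance. For the $m$-step function, $\cE$ consists of random windows of length about $m$. For $f(n)=1-n^{-\alpha}$, it resembles a Cantor set of dimension $1-\alpha$ on the scales where $u_k>1$.

\subsection{Bounding the regret}

Consider a single call \textsc{Play}$(v,p)$ of level $k$, with $p$ fixed. The set $\cE\cap v$ has exactly $n_k=2^k/w_k$ elements, and it contains each round of $v$ with probability $1/w_k$. The output is $\wh\ell_v=w_k\sum_{t\in\cE\cap v}\wh\ell_t$. Hence
\begin{equation}\label{eq:tilde}
\wt\ell_v:=\E\bigl[\wh\ell_v\mid\cE\bigr]=w_k\sum_{t\in\cE\cap v}\ell_t\in[0,2^k]^K
\qquad\text{and}\qquad \E\,\wt\ell_v=\ell_v .
\end{equation}
We compare the player's loss with the usual potential of exponential weights,
\[
\Phi_\eta(p,x)=-\frac1\eta\log\sum_jp_je^{-\eta x_j},
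\]
which is concave in $x$. The first lemma says that adapting at rate $\eta$ on half of an interval is as good as adapting at a rate of almost $\eta/4$ on all of it. It is applied at up to $L$ levels, so we cannot afford to lose a constant factor in this rate.

\begin{lemma}\label{lem:half}
If $x\in[0,H]^K$ and $\eta'=\frac14\eta e^{-\eta H}$, then $\Phi_\eta(p,x)+\langle p,x\rangle\le\Phi_{\eta'}(p,2x)$.
\end{lemma}

\begin{proof}
Let $\psi(\lambda)=\log\sum_jp_je^{-\lambda(x_j-\langle p,x\rangle)}$. The claim is equivalent to $\psi(2\eta')/\eta'\le\psi(\eta)/\eta$. The derivatives $\psi''$ and $-\psi'''$ are the second and third central moments of a distribution on $[0,H]$, so $|\psi'''|\le H\psi''$. Thus $\psi''(2\eta'z)\le e^{\eta H}\psi''(\eta z)$ for $z\in[0,1]$. Since $\psi(\lambda)=\lambda^2\int_0^1(1-z)\psi''(\lambda z)\,dz$, it follows that
\[
\frac{\psi(2\eta')}{\eta'}\le\frac{4\eta'e^{\eta H}}{\eta^2}\,\psi(\eta)=\frac{\psi(\eta)}{\eta}.\qedhere
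\]
\end{proof}

The estimates $\wh\ell_v$ can be too large for Lemma~\ref{lem:half}, so we apply it to their conditional means. The next lemma bounds the price of passing back to the estimates.

\begin{lemma}\label{lem:noise}
If the level $k$ is thin, then $\E\,\Phi_{\eta_k}(p,\wt\ell_v)\le\E\,\Phi_{\eta_k}(p,\wh\ell_v)+7K\eta_0n_k$.
\end{lemma}

\begin{proof}
Condition on $\cE$ throughout. For $t\in\cE\cap v$, the distribution passed to the call on $\{t\}$ is
\[
p_{t,j}\propto p_j\exp\Bigl(-\sum_{r\in\cE\cap v,\ r<t}\lambda_{r,t}\,\wh\ell_{r,j}\Bigr),
\]
where $\lambda_{r,t}=\eta_iw_i$ if the smallest dyadic interval containing $r$ and $t$ has level $i+1$. For each $i<k$ there are at most $n_i$ such rounds $r$, and $u_i>1$ because $k$ is thin. By \eqref{eq:eta},
\[
\lambda_{r,t}\le\eta_0\qquad\text{and}\qquad\sum_r\lambda_{r,t}\le\sum_{i<k}2^i\eta_i\le\frac12 .
\]
Since $q_{r,j}\ge\eta_0$, we have $\lambda_{r,t}\wh\ell_{r,j}\in[0,1]$. As $e^y\le1+2y$ on $[0,1]$, the expectation of $\exp(\lambda_{r,t}\wh\ell_{r,j})$ given the rounds before $r$ is at most $1+2\lambda_{r,t}$. The normalizing sum of $p_t$ is at most one, and $q_{t,j}\ge p_{t,j}/2$. Therefore
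\[
\E\,\frac{p_j}{q_{t,j}}\le2\prod_r(1+2\lambda_{r,t})\le2e .
\]

Put $D=\wh\ell_v-\wt\ell_v$. The terms $\wh\ell_{t,j}-\ell_{t,j}$ are martingale differences with conditional variance at most $1/q_{t,j}$. So $\E D_j=0$ and $p_j\E D_j^2\le2e\,w_k^2n_k$.

Next, $2^k\eta_k\le\frac12\,2^{k-1}\eta_{k-1}\le\frac14$. Hence $\eta_kD_j\ge-1/4$, and the distribution $\wt p_j\propto p_j\exp(-\eta_k\wt\ell_{v,j})$, which is fixed given $\cE$, satisfies $\wt p_j\le e^{1/4}p_j$. Using $e^{-y}\le1-y+y^2$ for $y\ge-1$, we get
\[
\Phi_{\eta_k}(p,\wt\ell_v)-\Phi_{\eta_k}(p,\wh\ell_v)=\frac1{\eta_k}\log\sum_j\wt p_je^{-\eta_kD_j}\le\sum_j\wt p_j\bigl(-D_j+\eta_kD_j^2\bigr).
\]
The right side has expectation at most $2e^{5/4}K\eta_kw_k^2n_k\le7K\eta_0n_k$.
\end{proof}

\begin{lemma}\label{lem:induction}
Every call \textsc{Play}$(v,p)$ of level $k$ satisfies
\[
\E\sum_{t\in v}\ell_{t,J_t}\le\E\,\Phi_{\eta_k}(p,\wh\ell_v)+e_k,\qquad\text{where}\quad e_k=(2+7k)K\eta_0n_k .
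\]
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ the expected loss is at most $\langle p,\ell_t\rangle+K\eta_0$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
\[
\E\,\Phi_{\eta_0}(p,\wh\ell_t)\ge\langle p,\ell_t\rangle-\frac{\eta_0}2\sum_j\frac{p_j}{q_{t,j}}\ge\langle p,\ell_t\rangle-K\eta_0 .
\]

If $k$ is full, apply the hypothesis to $v'$, and then to $v''$ conditionally on the play in $v'$. The claim follows from $2e_{k-1}\le e_k$, $\eta_k=\eta_{k-1}$ and the identity
\[
\Phi_{\eta_k}(p,\wh\ell_{v'})+\Phi_{\eta_k}(p',\wh\ell_{v''})=\Phi_{\eta_k}(p,\wh\ell_{v'}+\wh\ell_{v''}).
\]

If $k$ is thin, the expected loss on the idle half is $\frac12\langle p,\ell_v\rangle=\E\langle p,\wt\ell_{v^*}\rangle$. We apply, in turn, the hypothesis, Jensen's inequality conditionally on $\cE$, Lemma~\ref{lem:half} with $H=2^{k-1}$, and Lemma~\ref{lem:noise}:
\begin{align*}
\E\sum_{t\in v}\ell_{t,J_t}
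&\le\E\bigl[\Phi_{\eta_{k-1}}(p,\wh\ell_{v^*})+\langle p,\wt\ell_{v^*}\rangle\bigr]+e_{k-1}\\
&\le\E\bigl[\Phi_{\eta_{k-1}}(p,\wt\ell_{v^*})+\langle p,\wt\ell_{v^*}\rangle\bigr]+e_{k-1}\\
&\le\E\,\Phi_{\eta_k}(p,\wt\ell_v)+e_{k-1}\\
&\le\E\,\Phi_{\eta_k}(p,\wh\ell_v)+7K\eta_0n_k+e_{k-1}.
\end{align*}
Since $n_k=n_{k-1}$, the last two terms add up to $e_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For uniform $p$ we have $\Phi_\eta(p,x)\le x_j+(\log K)/\eta$ for every $j$. Apply Lemma~\ref{lem:induction} to $[2^L]$, for which $n_L\le2T/u_0$. With \eqref{eq:eta}, \eqref{eq:tilde} and Lemma~\ref{lem:param}(c), this gives
\[
\E\sum_t\ell_{t,J_t}-\min_j\sum_t\ell_{t,j}\le\frac{\log K}{\eta_L}+\frac{9KTu_0}{4\Psi}\le14L\Psi\log K+\frac92\Psi .
\]

It remains to bound $\Gamma$. The idle halves and the single rounds of $\cE$ partition $[2^L]$ into pieces on which the arm is constant. By subadditivity, $\Gamma$ is at most the total cost of these pieces, and a piece of level $k$ costs at most $g(2^k)$, even if it is cut at $T$. There are $2^{L-k}/u_k$ calls of level $k$, and no more idle halves of that level. By \eqref{eq:u}, the idle halves of each level $k<L$ cost at most $2^L\Psi/T\le2\Psi$ in total, and so do the rounds of $\cE$. Thus $\Gamma\le2(L+1)\Psi$, and \eqref{eq:losses} yields
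\[
\Reg_T(\pi)\le28L\Psi\log K+9\Psi+4L\Psi\le50L\Psi\log K .\qedhere
\]
\end{proof}

\section{Subscription model: step and polynomial fidelity rewards}

Evaluating $\Psi$ gives the rates of Table~\ref{tab:summary}. The calculations are in Appendix~\ref{app:examples}. The notation $\wt\Theta$ hides the logarithmic factors of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:examples}
(a) If $f(n)=h\one_{\{n>m\}}$ with $0<h\le1$ and $1\le m\le T/2$, then
\[
\Reg_T^*=\wt\Theta\left(\sqrt{KT}+(hK)^{1/3}T^{2/3}+\min\bigl\{hT,\,(h^2m)^{1/3}T^{2/3}\bigr\}\right).
\]
In particular, $\Reg_T^*=\wt\Theta((K+m)^{1/3}T^{2/3})$ when $h=1$.

(b) If $f(n)=1-n^{-\alpha}$ with $\alpha\in(0,1)$ fixed, then $\Reg_T^*=\wt\Theta(K^{1/3}T^{2/3}+T^{1/(1+\alpha)})$.
\end{corollary}

\begin{remark}
\citet{LPS} derive their lower bound for subscriptions from the loyalty points model, in which all past plays of an arm count. Part (b) shows that the two models are polynomially far apart. With loyalty points, $\Gamma$ is replaced by $\sum_jG(N_j)$, where $N_j$ is the total number of plays of arm $j$. For fixed $K$, plain \textsc{exp3} then has regret $O(\sqrt T+T^{1-\alpha})$.
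\end{remark}

\section{Subscription model: unknown horizon or fidelity function}

Our policy uses both $T$ and $f$. The next two propositions show that the first can be dispensed with and the second cannot. They are proved in Appendices~\ref{app:anytime} and~\ref{app:unknown}. We add a subscript to show the dependence on the horizon.

\begin{proposition}\label{prop:anytime}
For every nondecreasing $f:\mathbb N\to[0,1]$ there is a policy, not depending on $T$, whose regret is $O(\Psi_T\log T\log K)$ for all $T\ge K$, with a universal constant.
\end{proposition}

\begin{proposition}\label{prop:unknown}
Let $m\ge2$ be even. Consider a policy that observes its base and fidelity rewards but is not told $f$. Let $R_0$ be its worst-case regret when $f\equiv0$, and let $R_1$ be its worst-case regret when $f(n)=\one_{\{n>m\}}$. If $R_1+m<T/2$, then
\[
R_0(R_1+m)\ge m^2/32 .
\]
\end{proposition}

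For example, fix $K$ and take $m$ of order $T^{4/5}$. A policy that is nearly optimal for the step function has $R_1=\wt O(T^{14/15})$. It then has regret $\wt\Omega(T^{2/3})$ in the absence of fidelity rewards, where the minimax regret is of order $\sqrt T$.

\section{Conclusion}

We have determined the minimax regret of the adversarial subscription model for every increasing fidelity function, up to logarithmic factors. The number of arms interacts with the fidelity function only through $\delta(1)$, the price of a single trial. The rest of the function enters through the term $V$, which is the same for two arms as for many.

Two questions remain open. One is the exact logarithmic factor for a given $f$. The other concerns arms with different fidelity functions. Theorem~\ref{thm:upper} covers that case in terms of the largest shortfall, but our lower bound assumes a common function. Smaller regret may be possible when only a few arms reward loyalty.

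\appendix

\section{Remaining proofs}

\subsection{Proof of Corollary~\ref{cor:examples} (Step and polynomial fidelity rewards)}\label{app:examples}

(a) For $n\le m$ we have $\delta(n)=h(1-m/T)\in[h/2,h]$, and for $n>m$ we have $\delta(n)\le hm/n$. So $\delta(n)\le h$ and $n\delta(n)^2\le h^2m$ for all $n$. Taking $n=m$ shows that $V$ is within a factor two of $\min\{hT,(h^2mT^2)^{1/3}\}$.

(b) Comparing sums with integrals gives
\[
n^{-\alpha}-\frac{T^{-\alpha}}{1-\alpha}\le\delta(n)\le\frac{n^{-\alpha}}{1-\alpha}.
\]
Let $n_*=T^{1/(1+\alpha)}$, so that $Tn_*^{-\alpha}=(n_*^{1-2\alpha}T^2)^{1/3}=n_*$. For $n\ge n_*$ we have $T\delta(n)=O(n_*)$. For $n\le n_*$ we have $(n\delta(n)^2T^2)^{1/3}=O(T^{2/3}+n_*)$, because $n^{1-2\alpha}$ is monotone. Conversely, for large $T$ we have $\delta(n)\ge n^{-\alpha}/2$ at $n=1$ and at $n=\lceil n_*\rceil$. Hence $\Psi=\Theta(K^{1/3}T^{2/3}+n_*)$.\qed

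\subsection{Proof of Proposition~\ref{prop:anytime} (Unknown horizon)}\label{app:anytime}

For $T'=1,2,4,\dots$, run the policy of Section~\ref{sec:upper} with horizon $T'$ on the rounds $T',\dots,2T'-1$, and play arbitrarily while $T'<K$. The arbitrary play lasts fewer than $2K$ rounds and adds at most $4K\le4\Psi_T$ to the regret.

Every epoch that starts by time $T$ has $T'\le T$. The proof of Theorem~\ref{thm:upper} also applies to an unfinished epoch, by setting its remaining losses to zero. For $n\le T'$,
\[
G_T(n)=G_{T'}(n)+n\delta_T(T').
\]
Measuring the pieces of an epoch by $G_T$ instead of $G_{T'}$ therefore adds at most $G_T(T')\le\Psi_T$ to their cost. Moreover $\delta_{T'}\le\delta_T$ on $[T']$, so $\Psi_{T'}\le\sqrt{T'/T}\,\Psi_T$. An epoch thus contributes at most $\bigl(50L\sqrt{T'/T}\log K+1\bigr)\Psi_T$. Summing over the at most $L+1$ epochs proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:unknown} (Unknown fidelity function)}\label{app:unknown}

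Let all base rewards be zero. Let $\tau$ be the first round in which a run reaches length $m$, with $\tau=T$ if there is none. Neither fidelity function pays anything up to round $\tau$, so the play up to $\tau$ has the same law under both. Under the step function the policy earns at most $T-\tau$, while a single arm earns $T-m$. Thus $\E\tau\le D:=R_1+m$.

Now let $f\equiv0$. Since $2D<T$, Markov's inequality shows that, with probability at least $1/2$, some run reaches length $m$ by round $2D$. Such a run contains an interval of the form $\{rm/2+1,\dots,(r+1)m/2\}$ that ends by round $2D$, and there are at most $4D/m$ of these. At least one of the arms $1$ and $2$ is not played during that interval. So there are a fixed interval $I$ of length $m/2$ and a fixed arm $j\in\{1,2\}$ such that $j$ is not played during $I$ with probability at least $m/(16D)$.

Change the base reward of arm $j$ to $1$ on $I$. The policy notices the change only by playing $j$ during $I$, so the probability that it fails to do so is the same as before. Hence $R_0\ge(m/2)\cdot m/(16D)$.\qed

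\end{document}
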